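\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\ih}{\hat{\imath}}
\newcommand{\eh}{\hat{e}}
\newcommand{\size}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{A Short, Corrected Analysis of an Approximation Algorithm for Optimal Subarchitecture Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Wynter's algorithm for optimal subarchitecture extraction is claimed to run in
$O(\size{\Xi}+\size{W_T^*}(1+\size{\Theta}\size{B}\size{\Xi}/(\epsilon s^{3/2})))$
steps, with approximation error $\rho\le\size{1-\epsilon}$.
As printed, with $s$ the number of training steps, the time bound is false.
We prove the same bound when $s\le1$ is instead the tolerance on the squared gradient norm.
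The proof includes the convergence of shuffling SGD, and uses only the triangle inequality, the mean value theorem and a counting sort.
The bound on $\rho$ is immediate when $\rho$ is the relative error of the objective value.
We show that the stronger claims, on the position of the optimum and on an FPTAS, fail for every stride $\epsilon\ge2$.
\end{abstract}

\section{Introduction}

A large neural network can often be replaced by a smaller and faster member of the same family. De Wynter \cite{dW} formalized the search for such a member as \emph{optimal subarchitecture extraction} (OSE), and proposed an algorithm that was then applied to BERT \cite{Bort}. It sorts the candidate architectures, trains every $\epsilon$-th one, and keeps the one with the best score.

The main theorem of that paper \cite[Theorem~2]{dW} bounds the running time by
\begin{equation}\label{eq:time}
O\!\left(\size{\Xi}+\size{W_T^*}\left(1+\frac{\size{\Theta}\size{B}\size{\Xi}}{\epsilon\,s^{3/2}}\right)\right).
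\end{equation}
Here $\Xi$ is the search space, $\Theta$ the set of hyperparameter settings, $B$ the batch, and $\size{W_T^*}$ the number of weights of the largest candidate.

This theorem cannot be proved at its printed strength. The algorithm defines $s$ as a number of training steps, so \eqref{eq:time} would make longer training cheaper. The exponent $3/2$ comes from a convergence result \cite[Lemma~10]{dW}, where it is the exponent of an \emph{accuracy}. We give $s$ that meaning and prove the resulting theorem from first principles.

\subsection{Summary of Results}

Theorem~\ref{thm:main} proves \eqref{eq:time} when every examined candidate is trained to squared gradient norm at most $s$, for $0<s\le1$. Its whole proof is Lemma~\ref{lem:train} followed by an operation count, under the cost conventions that \cite{dW} uses implicitly (Section~\ref{sec:cost}). The training guarantee holds for the final weights and for every order of the examples, rather than in expectation. Proposition~\ref{prop:false} refutes the printed version.

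We also settle the accompanying error claims. The inequality $\rho\le\size{1-\epsilon}$ is true for objective values, although it says nothing when $\epsilon\ge2$ (Corollary~\ref{cor:rho}). For positions in the sorted list, which is how \cite[Theorem~3, Corollary~2]{dW} measure error, both the absolute and the relative bound are false. The same example shows that the algorithm attains no fixed fraction of the optimum for any $\epsilon\ge2$, even under the strong convexity assumed in \cite[Theorem~4]{dW} (Theorem~\ref{thm:counter}). We recover an approximation scheme for $\epsilon=1$ when the loss is also bounded away from zero (Theorem~\ref{thm:scheme}).

\subsection{Related Work}

The only earlier argument for \eqref{eq:time} that we know is the one in \cite{dW}. It imports the convergence theorem of Nguyen et al.\ \cite{Nguyen}, and it invokes two lemmas that order the candidates by trained loss \cite[Lemmas~11 and~12]{dW}. Our proof uses none of these, and the two ordering lemmas are in fact false.

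The rate $s^{-3/2}$ for arbitrary shuffling is due to Nguyen et al.\ \cite{Nguyen}; see Mishchenko et al.\ \cite{MKR} and Koloskova et al.\ \cite{KDSJ} for refinements. Viewing an epoch as one inexact gradient step is older \cite{BT}, and Solodov \cite{Solodov} showed that the accuracy reached is linear in the step size. The stopping test we use is that of Yu and Li \cite{YuLi}. Obtaining descent from a direction aligned with all nearby gradients is also classical; compare Goldstein \cite{Goldstein}.

What we simplify is the convergence argument. The usual one applies the quadratic upper bound for smooth functions, expands an inner product into squares, restricts the step size to absorb one term, bounds the squared gradient error, and sums over epochs. We replace this with a single inequality, \eqref{eq:key}, which gives both the progress of an epoch and the correctness of the stopping test. It relies on the bounded gradients assumed in \cite{dW}; the analyses in \cite{Nguyen,MKR,KDSJ,YuLi} also cover weaker hypotheses.

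\subsection{Outline}

Section~\ref{sec:ose} fixes notation and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} treats training, running time and error, in that order, and Section~\ref{sec:conclusion} concludes. The counterexample is built in the appendix and is not needed for Theorem~\ref{thm:main}.

\section{Optimal Subarchitecture Extraction}\label{sec:ose}

\subsection{Background}

An instance has a dataset $D$, a loss $\ell$ with values in $[0,1]$, a list $\Xi$ of at least two architectural parameter assignments, and a finite set $\Theta$ of hyperparameter settings. Each $\xi\in\Xi$ determines a \emph{candidate} network $f$ with $p(f)$ weights, whose forward pass takes $\ih(f)$ operations. OSE asks for a candidate and weights that minimize size, inference cost and error rate.

Each $\theta\in\Theta$ specifies a batch $B\subseteq D$, an initialization, and a rule for ordering the batch in each epoch. Any random seed is part of $\theta$. The \emph{surrogate error} of $f$ at weights $w\in\mathbb{R}^{p(f)}$ is
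\[
\eh_f(w)=\frac1{\size{B}}\sum_{(x,y)\in B}\ell(f(x;w),y).
\]
In time bounds, $\size{B}$ denotes the largest batch size. As in \cite{dW}, there is a \emph{maximum point}: a candidate $T$ with $p(f)<p(T)$ and $\ih(f)<\ih(T)$ for every other $f$. We write $P=p(T)=\size{W_T^*}$.

\subsection{Cost Model}\label{sec:cost}

We count steps as follows.
\begin{enumerate}
\item Arithmetic, comparisons, array accesses, and reading $p(f)$ and $\ih(f)$ from $\xi$ take $O(1)$ steps. Ordering a batch takes $O(\size{B})$ steps.
\item Initializing a candidate, or computing its loss or gradient on one example, takes $O(P)$ steps.
\end{enumerate}
The proof in \cite{dW} uses the first convention when it finds $T$ in $O(\size{\Xi})$ steps, and the second when it replaces inference cost by $\size{W_T^*}$. The second describes backpropagation in networks with $O(1)$ operations per weight. For other networks, our proof is unchanged if $P$ is increased to cover these costs.

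\section{The Approximation Algorithm}\label{sec:alg}

\subsection{The $W$-coefficient}

The three objectives are combined in \cite{dW} into the score
\begin{equation}\label{eq:W}
\W(f,w)=\frac{p(T)-p(f)}{p(T)}\cdot\frac{\ih(T)-\ih(f)}{\ih(T)}\cdot\frac1{\eh_f(w)}.
\end{equation}
The definition presupposes $\eh_f(w)>0$, as we do for all trained weights. The score is then nonnegative, and positive unless $f=T$.

\subsection{Algorithm}

Algorithm~\ref{alg:main} is that of \cite{dW}. The stride $\epsilon$ is an integer with $1\le\epsilon\le\size{\Xi}$. The first position examined is not specified there, so we allow any fixed $j\in\{1,\dots,\epsilon\}$. The sorting key may be $p(f)$, its leading term as in \cite{dW}, or the depth. For the time bound we need only that it is an integer in $\{0,\dots,P\}$ available in $O(1)$ steps.

\begin{algorithm}[h]
\caption{De Wynter's algorithm.}\label{alg:main}
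\begin{algorithmic}[1]
\STATE Find the maximum point $T$.
\STATE Sort $\Xi$ by increasing key.
\FOR{each $\theta\in\Theta$ and each position $j,\,j+\epsilon,\,j+2\epsilon,\dots$ of the sorted list}
\STATE Train the candidate at that position under $\theta$, with parameter $s$, and compute its score.
\ENDFOR
\RETURN the first trained candidate of largest score.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\subsection{The $AB^nC$ Property}

The \emph{weak $AB^nC$ property} says that the candidates have the form $\mathsf C\circ\mathsf B_n\circ\dots\circ\mathsf B_1\circ\mathsf A$, where the sizes and costs of $\mathsf A$ and $\mathsf C$ are of smaller order than those of each $\mathsf B_i$. The \emph{strong} property adds fixed constants $L,G>0$ such that the loss $\ell_i(w)=\ell(f(x_i;w),y_i)$ of every candidate on every example satisfies\footnote{We take $L$-smoothness in the weights in its standard sense, as the wording of the definition in \cite{dW} and its Lemma~10 do. The formula displayed in that definition compares two examples instead of two weight vectors. Our counterexamples satisfy both versions.}
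\begin{equation}\label{eq:smooth}
\norm{\nabla\ell_i(w)}\le G,\qquad
\norm{\nabla\ell_i(w)-\nabla\ell_i(v)}\le L\norm{w-v}
\qquad\text{for all }w,v.
\end{equation}
Our upper bounds use only \eqref{eq:smooth}.

Fix a candidate and a batch of size $b$, and write $\eh=\frac1b\sum_{i=1}^b\ell_i$. An \emph{epoch} of shuffling SGD with learning rate $\eta$ starts at the current weights $w_0$, takes any permutation $\pi$ of the batch, and computes
\[
w_i=w_{i-1}-\frac{\eta}{b}\nabla\ell_{\pi(i)}(w_{i-1}),\qquad i=1,\dots,b.
\]
Thus $w_b=w_0-\eta g$, where $g=\frac1b\sum_i\nabla\ell_{\pi(i)}(w_{i-1})$ is the mean of the gradients used.

\begin{definition}\label{def:train}
To \emph{train to tolerance} $s>0$, put $r=\sqrt s/3$ and $\eta=r/(LG)$. Run epochs until one has $\norm{g}\le2r$, and return its endpoint $w_b$.
\end{definition}

Up to the factor $3$, this is the learning rate of \cite[Lemma~10]{dW} for accuracy $s$.

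\begin{lemma}\label{lem:train}
Under \eqref{eq:smooth}, for any initial weights and any permutations, training to tolerance $s$ takes at most $1+14LG/s^{3/2}$ epochs and returns weights $w$ with $\norm{\nabla\eh(w)}^2\le s$.
\end{lemma}

\begin{proof}
The path $w_0,\dots,w_b$ of an epoch has length at most $\eta G$, so its convex hull has diameter at most $\eta G$. Hence every $z$ on the segment $[w_0,w_b]$ satisfies
\begin{equation}\label{eq:key}
\norm{\nabla\eh(z)-g}
\le\frac1b\sum_{i=1}^b\norm{\nabla\ell_{\pi(i)}(z)-\nabla\ell_{\pi(i)}(w_{i-1})}
\le L\eta G=r.
\end{equation}
If $\norm g\le2r$, training stops, and \eqref{eq:key} gives $\norm{\nabla\eh(w_b)}\le3r=\sqrt s$. Otherwise, the mean value theorem and \eqref{eq:key} give, for some $z$ on the segment,
\[
\eh(w_0)-\eh(w_b)=\eta\langle\nabla\eh(z),g\rangle
\ge\eta\norm g(\norm g-r)>2\eta r^2=\frac{2s^{3/2}}{27LG}.
\]
Since $0\le\eh\le1$, there are at most $14LG/s^{3/2}$ such epochs. \qed
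\end{proof}

\subsection{Time Complexity}

\begin{theorem}\label{thm:main}
Let the instance have the strong $AB^nC$ property, and let $0<s\le1$. If Algorithm~\ref{alg:main} trains to tolerance $s$, with any shuffling rule, then it terminates in
\[
O\!\left(\size{\Xi}+\size{W_T^*}\left(1+\frac{\size{\Theta}\size{B}\size{\Xi}}{\epsilon\,s^{3/2}}\right)\right)
\]
steps, and every network it trains ends with $\norm{\nabla\eh_f(w)}^2\le s$. The implied constant is $O(1+LG)$.
\end{theorem}

\begin{proof}
One pass through $\Xi$ finds $T$. Placing the candidates in $P+1$ buckets by key sorts them in $O(\size{\Xi}+P)$ steps. There are at most $\size{\Theta}\lceil\size{\Xi}/\epsilon\rceil\le2\size{\Theta}\size{\Xi}/\epsilon$ training runs. By Lemma~\ref{lem:train}, each reaches the stated accuracy within $(1+14LG)/s^{3/2}$ epochs. An epoch costs $O(\size{B}P)$ steps, as do initialization and scoring. Multiplying these three bounds and adding the cost of the sort proves the claim. \qed
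\end{proof}

The change in the meaning of $s$ cannot be avoided.

\begin{proposition}\label{prop:false}
If $s$ is the number of training steps, or an upper limit on that number, then \eqref{eq:time} is false, even under the strong $AB^nC$ property.
\end{proposition}

\begin{proof}
Fix an instance with that property, such as the one in the appendix, and take $\epsilon=1$. Replace $\Theta$ by $s$ settings that differ only in their initialization. As $s\to\infty$, the expression in \eqref{eq:time} stays bounded, because $\size{\Theta}/s^{3/2}\to0$. The loop, however, is executed $s\size{\Xi}$ times. \qed
\end{proof}

\begin{remark}
The same example shows that Theorem~\ref{thm:main} needs some upper limit on $s$. If each candidate is instead trained for $s\ge1$ steps, each using at most one batch, our count gives \eqref{eq:time} with $s$ in place of $s^{-3/2}$.
\end{remark}

\subsection{Error Bounds}

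Let $\ALG$ be the score returned. Let $\OPT$ be the best score reachable by the training procedure, that is, the largest score obtained by applying it to every pair in $\Xi\times\Theta$.

\begin{corollary}\label{cor:rho}
Within the time of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} achieves
\[
\rho:=\frac{\OPT-\ALG}{\OPT}\le\size{1-\epsilon}.
\]
\end{corollary}

\begin{proof}
If $\epsilon=1$, every pair is examined and $\rho=0$. If $\epsilon\ge2$, then $\ALG\ge0$ gives $\rho\le1\le\epsilon-1$. \qed
\end{proof}

For $\epsilon\ge2$, any output satisfies this bound. The next theorem shows that the trivial estimate $\rho\le1$ cannot be improved.

\begin{theorem}\label{thm:counter}
Fix $\epsilon\ge2$, a starting position $j$, and $0<\delta<1/200$. For every $m\ge\epsilon+2$ with $m\equiv j\pmod\epsilon$, there is an instance with $\size{\Xi}=2m$ such that:
\begin{enumerate}
\item the strong $AB^nC$ property holds with absolute constants $L$ and $G$;
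\item each surrogate error is $2$-strongly convex on the ball $\norm w^2\le1/8$, which contains its global minimizer and all training iterates;
\item the unique optimal candidate is at position $1$ or $2$, Algorithm~\ref{alg:main} returns position $m$, and $\ALG\le200\,\delta\cdot\OPT$.
\end{enumerate}
This holds for training to any tolerance $s\le1$, for any number of SGD steps at any fixed rate $0<\eta\le1$, and for exact minimization.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:counter}. \qed
\end{proof}

Since $m$ is arbitrarily large, neither the absolute nor the relative error in position is bounded in terms of $\epsilon$. Since $\delta$ is arbitrarily small, no positive fraction of $\OPT$ is guaranteed. Strong convexity has to be stated on a restricted weight set, because a bounded function cannot be strongly convex on the whole space.

\begin{remark}
Suppose that, for each $\theta$, the size, the inference cost and the trained error are all nondecreasing along the sorted list. Then \eqref{eq:W} is nonincreasing, so position $1$ is optimal and the algorithm returns position $j$. The error in position is then at most $\epsilon-1$, as claimed in \cite[Theorem~3]{dW}. Lemmas~11 and~12 of \cite{dW} assert this ordering, but our example violates it.
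\end{remark}

An approximation scheme is obtained by examining every candidate and letting $s$ control the accuracy. The lower bound $\lambda$ below is a hypothesis that \cite{dW} does not make.

\begin{theorem}\label{thm:scheme}
Assume the strong $AB^nC$ property. Suppose that, for every candidate and setting, $\eh_f$ is $\mu$-strongly convex and at least $\lambda>0$ on a convex weight set containing the trained weights. Let $\alpha>0$, and run Algorithm~\ref{alg:main} with $\epsilon=1$ and tolerance $s=\min\{1,2\mu\lambda\alpha\}$. Then $\W(f,v)\le(1+\alpha)\ALG$ for every candidate $f$, every setting, and every $v$ in the corresponding weight set. For fixed $L,G,\mu,\lambda$, the time is polynomial in $\size{\Xi},\size{\Theta},\size{B},P$ and $1/\alpha$.
\end{theorem}

\begin{proof}
Let $w$ be the trained weights of $f$. Strong convexity and $\norm{\nabla\eh_f(w)}^2\le s$ give
\[
\eh_f(w)-\eh_f(v)\le\sqrt s\,\norm{w-v}-\frac\mu2\norm{w-v}^2
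\le\frac{s}{2\mu}\le\alpha\lambda\le\alpha\,\eh_f(v).
\]
Hence $\W(f,v)\le(1+\alpha)\W(f,w)\le(1+\alpha)\ALG$. The time bound is Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once $s$ is a tolerance, the bound \eqref{eq:time} follows from one fact: the mean gradient used in an epoch is close to the true gradient along that epoch's entire displacement. Neither the layer structure nor any comparison between candidates is needed. A useful guarantee for skipping candidates would require a further hypothesis that relates the losses of different architectures, and the $AB^nC$ property does not supply one.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

We use the standard adversary idea of placing the best candidate at a position that is never examined.

\paragraph{The instance.}
Since $\epsilon\ge2$, some position $k\in\{1,2\}$ is skipped, while position $m\ge4$ is examined. Write $x_+=\max\{x,0\}$ and put
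\[
h(t)=\tfrac18-\left(\tfrac18-\delta\right)(1-\size{t-k})_+
-\left(\tfrac18-\tfrac1{100}\right)(1-\size{t-m})_+ .
\]
Then $h(k)=\delta$, $h(m)=1/100$, and $h(n)=1/8$ at every other integer. For any width $H$, define the layers
\begin{align*}
\mathsf A(x)&=(x_+,\,0,\,0),\\
\mathsf B_i(x,t,z)&=(x_+,\;t+1,\;z+\norm{v_i}^2x_+),\qquad v_i\in\mathbb{R}^H,\\
\mathsf C(x,t,z)&=\min\{1,\,h(t)+z\}.
\end{align*}
Each is continuous and piecewise linear in its input. The candidates are $f_n=\mathsf C\circ\mathsf B_n\circ\dots\circ\mathsf B_1\circ\mathsf A$ for $n=1,\dots,2m$, with weights $w=(v_1,\dots,v_n)$. We have $p(f_n)=nH$ and $\ih(f_n)=a+cn$, where $a=O(1)$ and $c$ is of order $H$. So $f_n$ is at position $n$, and $T=f_{2m}$.

Fix a smooth nondecreasing $\varphi\colon[0,\infty)\to[0,1]$ with $\varphi(u)=u$ for $u\le1/4$ and $\varphi(u)=1$ for $u\ge1/2$. For outputs $u\in[0,1]$, let $\ell(u,0)=\varphi(u)$ and $\ell(u,1)=\varphi(1-u)$. This loss dominates the classification error at threshold $1/2$ and equals it at $u=0$ and $u=1$. It is therefore classification-calibrated, as \cite{dW} requires.

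Let $B=D=\{(1,0)\}$, and let $\Theta$ have one setting, whose initial weights satisfy $0<\norm w^2\le\delta$. Then
\[
\eh_{f_n}(w)=\varphi\bigl(h(n)+\norm w^2\bigr).
\]

\paragraph{The hypotheses.}
The layers $\mathsf A$ and $\mathsf C$ have no weights and constant cost, while each $\mathsf B_i$ has size and cost of order $H$. This is the weak $AB^nC$ property.

The gradient and Hessian of $\eh_{f_n}$ are $2\varphi'w$ and $2\varphi'I+4\varphi''ww^\top$, with the derivatives evaluated at $h(n)+\norm w^2$. Both vanish for $\norm w^2\ge1/2$. Thus \eqref{eq:smooth} holds with constants depending only on $\varphi$, and we may take $L,G\ge1$. The inequality in \cite{dW} that compares two examples is trivial here, since there is only one example.

On the ball $\norm w^2\le1/8$ we have $\eh_{f_n}(w)=h(n)+\norm w^2$, which is $2$-strongly convex. The global minimizer is $w=0$. A gradient step in this ball multiplies $w$ by $1-2\eta$, so it does not increase $\norm w$ when $0<\eta\le1$. This range includes the rate of Definition~\ref{def:train} for $s\le1$. Every training procedure in the statement therefore ends with
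\begin{equation}\label{eq:trained}
h(n)\le\eh_{f_n}(w)\le h(n)+\delta.
\end{equation}

\paragraph{The scores.}
Let $\W_n$ be the score of the trained $f_n$. By \eqref{eq:W},
\[
\W_n=\frac{\kappa\,(2m-n)^2}{\eh_{f_n}(w)},\qquad\text{where }\kappa=\frac{c}{2m(a+2cm)}.
\]
From \eqref{eq:trained} and $\delta<1/200$ we obtain
\begin{gather*}
\W_k\ge\frac{\kappa m^2}{2\delta}>100\kappa m^2,\qquad
50\kappa m^2\le\W_m\le100\kappa m^2,\\
\W_n\le32\kappa m^2\quad\text{for }n\notin\{k,m\}.
\end{gather*}
Hence $f_k$ is the unique optimum. The algorithm skips it and returns $f_m$, and $\ALG/\OPT=\W_m/\W_k\le200\delta$. \qed

\begin{remark}
The trained error of $f_{m-1}$ exceeds that of $f_m$, which contradicts \cite[Lemmas~11 and~12]{dW}. Using the true error rate in place of the surrogate does not rescue the bound on positions. Every trained candidate classifies $D$ correctly, so the optimum for that objective is $f_1$, at distance $m-1$ from the output.
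\end{remark}

\end{document}
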